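\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{Certifying Negative Curvature from One Nonadaptive Sample Set:\\ Subspace Quadratic Models Are Optimal up to a Constant Factor}
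\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Underdetermined quadratic models in derivative-free optimization can be fully quadratic along individual directions. We determine how much curvature a sample set can certify when it is fixed before any function value is seen and is placed in a uniformly random orientation. To every Hessian $H$ with a negative eigenvalue we associate an explicit effective dimension $\nu(H)$. For every sample set with at most $c\,\nu(H)^2$ points, with probability at least $1-Ce^{-c\nu(H)}$, adding a quadratic that vanishes on the set makes the Hessian positive definite. Conversely, a fully determined model on a random subspace, built from at most $C(1+\nu(H))^2$ points, is fully quadratic along a direction of negative curvature with probability at least $0.99$. The constants $c,C$ are absolute, so subspace models are optimal for this task up to a constant factor for each spectrum separately. The main tool is a dimension-free inequality for sections of the positive semidefinite cone. The lower bound does not cover adaptive sampling, tests that allow false alarms, or prior knowledge of the size or structure of the Hessian.
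\end{abstract}

\section{Introduction}

A fully determined quadratic model in $n$ variables costs $(n+1)(n+2)/2$ function values. Model-based derivative-free optimization (DFO) has two standard ways of paying less. One spreads fewer points over the whole space and selects an interpolant by a rule such as minimum norm (MN) or minimum Frobenius norm (MFN) \cite{CSV}. The other builds a fully determined model on a random subspace \cite{CR24,CHW}. Chen, Hare, and Roberts \cite{CHR} recently showed that the first approach retains some second-order accuracy. On a set of the form $\{x^0,x^0\pm d^i\}$, the MN and MFN models and the generalized simplex Hessian of \cite{HJP} are fully quadratic along every $d^i$.

This raises the question of how much reliable curvature information $m$ points can carry, and which arrangement carries the most. We answer it for negative curvature, which is what a second-order method needs in order to recognize a saddle point. Throughout, the sample set is chosen before its function values are seen and without knowledge of the eigenvectors of the Hessian. We express the latter by rotating the set at random. Roughly, a set \emph{certifies} negative curvature if its values are incompatible with a positive semidefinite Hessian.

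We begin by identifying, for an arbitrary sample set, all directions along which interpolation models are fully quadratic. With $m+1$ points, these directions are on average no closer to a random vector than a subspace of dimension $\sqrt{2m}+1$ would be. This gives a sharp worst-case threshold. For fixed $\varepsilon>0$ and large $n$, certifying all indefinite Hessians with $\lambda_{\min}\le-\varepsilon\lambda_{\max}$ takes a fraction $(1+o(1))/(1+\varepsilon)^2$ of the points of a fully determined model.

Our main result treats each Hessian separately. For $H$ with a negative eigenvalue, let
\begin{equation}\label{eq:nu}
\nu(H):=\max_{0\le s<1/|\lambda_{\min}(H)|}\tr\left[sH(I_n+sH)^{-1}\right].
\end{equation}
In the setting above, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the number of points needed to certify negative curvature is of order $(1+\nu(H))^2$, with absolute constants, and that a subspace model attains this order. The lower bound concerns the data, so it holds for every rule that turns the data into a model. For example, with a budget of $2n+1$ points, centred sets with linearly independent directions only reach $\nu(H)=\mathcal{O}(\ln n)$. Subspace sets reach order $\sqrt n$, and no set reaches a higher order.

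The proof rests on Theorem~\ref{thm:section}, which bounds a Gaussian quadratic form uniformly over the positive semidefinite matrices of trace one in any $p$-dimensional space. Such a section obeys the same bound as the set of all positive semidefinite matrices of order $\sqrt{2p}$ and trace one. In particular, its Gaussian width is $\mathcal{O}(p^{1/4})$, where the dimension alone gives $\mathcal{O}(p^{1/2})$.

The closest earlier work is that of Needell, Swartworth, and Woodruff \cite{NSW} on testing positive semidefiniteness. For nonadaptive tests that never reject a positive semidefinite matrix, they determine the worst-case order over classes defined by Schatten norms, using a random subspace for the upper bound. For the nuclear norm, this order is $(\|H\|_*/|\lambda_{\min}(H)|)^2$, up to logarithms. Our sharp threshold supplies a leading constant for a result of this type. Our main theorem replaces the worst case by the individual spectrum, for which the answer can be far smaller (Example~\ref{ex:nu}). In DFO, Cartis and Roberts \cite{CR24,CR26} prove second-order complexity bounds for random subspace models, and Bandeira, Scheinberg, and Vicente \cite{BSV} recover sparse Hessians from few points. Lower bounds for adaptive function values are known for the different task of minimizing convex quadratics \cite{Dorn}.

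Section~\ref{sec:background} collects definitions, standard tools, and examples. Section~\ref{sec:directional} studies directional accuracy for general sample sets. Section~\ref{sec:section} proves the inequality for sections, and Section~\ref{sec:optimal} derives the main theorems from it. Section~\ref{sec:conclusion} lists open questions.

\section{Notation and Background}\label{sec:background}

\subsection{Notation}

The space $S_n(\R)$ of symmetric matrices, like every matrix space below, carries the inner product $\ip{A}{B}=\tr(A^\top B)$ and the norm $\|\cdot\|_F$. The Euclidean and spectral norms are written $\|\cdot\|$, and $\preceq$ is the semidefinite order. We assume $n\ge2$ and put $[n]=\{1,\dots,n\}$. A \emph{Gaussian matrix} has independent standard normal entries. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

A sample set is written $Y=\{x^0,x^0+d^i:i\in[m]\}$, and $D^Y=[d^1\cdots d^m]$. We call $m\ge1$ its \emph{size}. The matrix $Q$ is always uniformly distributed on the rotation group $SO(n)$, and
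\[
Y_Q:=\{x^0,x^0+Qd^i:i\in[m]\}.
\]
We write $f\in\mathcal{C}^{2+}$ if $\nabla^2f$ is Lipschitz, and denote the Lipschitz constant by $L_{\nabla^2f}$.

\subsection{Curvature spaces and certified curvature}

\begin{definition}
The \emph{curvature space} of $Y$ and its set of \emph{certificates} are
\[
\cS(Y):=\Big\{\sum_{i=1}^mw_id^i(d^i)^\top:\ w\in\R^m,\ D^Yw=0\Big\},\qquad
\cK(Y):=\{X\in\cS(Y):X\succeq0,\ \tr X=1\}.
\]
A unit vector $d$ is an \emph{accurate direction} of $Y$ if $dd^\top\in\cK(Y)$.
\end{definition}

We have $\dim\cS(Y)\le m$ and $\cK(Y_Q)=Q\cK(Y)Q^\top$. Dilating $Y$ about $x^0$ leaves $\cS(Y)$ unchanged. Theorem~\ref{thm:accuracy} justifies the word ``accurate''.

\begin{definition}
For $H\in S_n(\R)$, let
\[
\lambda_Y(H):=\sup\left\{\lambda_{\min}(H+\nabla^2q):\ q\text{ is a polynomial of degree at most $2$ vanishing on }Y\right\}.
\]
We say that $Y$ \emph{certifies negative curvature} of $H$ if $\lambda_Y(H)<0$.
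\end{definition}

Suppose that $f\in\mathcal{C}^{2+}$ and $H=\nabla^2f(x^0)$. If $\lambda_Y(H)>0$, then some function $f+q$ has the same values on $Y$, the same constant $L_{\nabla^2f}$, and a positive definite Hessian at $x^0$. When $f$ is quadratic, this says that a strictly convex quadratic interpolates the data.

If $\lambda_{\min}(H)<0$, we call the number $\nu(H)\ge0$ in \eqref{eq:nu} the \emph{effective dimension} of $H$. The maximum exists because the trace vanishes at $s=0$ and tends to $-\infty$ at the right endpoint. The formula is suggested by the description of the spectral edge of generalized Wishart matrices in \cite{SC}, although we do not use that theory.

\subsection{Probabilistic tools}

We use the following standard facts. See \cite{Vershynin} for (T1), (T2), and (T6), \cite{BLM} for (T3) and (T4), and \cite{Janson} for the hypercontractive inequality behind (T5).
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
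\item (Sudakov--Fernique.) If two centred Gaussian processes satisfy $\E(A_s-A_t)^2\le\E(B_s-B_t)^2$ for all $s,t$, then $\E\sup_tA_t\le\E\sup_tB_t$.
\item (Sudakov.) Let $\mathcal{T}$ be a bounded subset of a Euclidean space, and let $w=\E\sup_{T\in\mathcal{T}}\ip{g}{T}$ with $g$ standard Gaussian. Then $\mathcal{T}$ can be covered by at most $\exp(Cw^2/\epsilon^2)$ balls of radius $\epsilon$.
\item If $\varphi_1,\dots,\varphi_N$ are $1$-Lipschitz functions of a standard Gaussian vector, then $\E\max_i\varphi_i\le\max_i\E\varphi_i+\sqrt{2\ln N}$. Every locally Lipschitz $\varphi$ satisfies $\operatorname{Var}\varphi\le\E\|\nabla\varphi\|^2$.
\item (Bernstein.) Suppose that each of $Z_1,\dots,Z_N$ is distributed as $\sum_ia_i(g_i^2-1)$, with $g_i$ independent standard normal, for some vector $a$ with $\|a\|\le\alpha$ and $\|a\|_\infty\le\alpha'$. Then $\E\max_j|Z_j|\le C(\alpha\sqrt{\ln(2N)}+\alpha'\ln(2N))$.
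\item A polynomial $Z$ of degree at most $6$ in independent standard normal variables satisfies $\Prob(Z\le\E Z)\ge c$.
\item Let $\varphi$ be $1$-Lipschitz on the unit sphere of $\R^n$, or on $SO(n)$ with the Frobenius distance. Let $a$ be its mean or a median under the uniform distribution. Then $\Prob(|\varphi-a|\ge t)\le Ce^{-cnt^2}$.
\end{enumerate}

\subsection{Examples}

The first two examples are sample sets considered in \cite{CHR}.

\begin{example}[Centred sets]\label{ex:centred}
Let $Y=\{x^0,x^0\pm d^i:i\in[p]\}$ with $d^1,\dots,d^p$ linearly independent. Then $\cS(Y)$ is spanned by the matrices $d^i(d^i)^\top$. A combination of them is positive semidefinite exactly when its coefficients are nonnegative. Hence $\cK(Y)$ is the simplex with vertices $d^i(d^i)^\top/\|d^i\|^2$, and the only accurate directions are $\pm d^i/\|d^i\|$.
\end{example}

\begin{example}[Subspace sets]\label{ex:subspace}
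Let $S=[s^1\cdots s^\ell]$ have full column rank, and let
\[
Y^S:=\{x^0,\ x^0+s^i,\ x^0+s^i+s^j:\ 1\le i\le j\le\ell\}.
\]
This set has size $\ell(\ell+3)/2$. Its curvature space contains all matrices $s^i(s^j)^\top+s^j(s^i)^\top$, so every unit vector of $\col(S)$ is accurate. On $Y^S$, the MN and MFN Hessians both equal the generalized simplex Hessian $\nabla_s^2f(x^0;S;S)$ \cite[Sec.~5.1]{CHR}.
\end{example}

Certificates need not come from accurate directions, which is why our lower bounds must handle matrices of every rank.

\begin{example}
If $d^1,\dots,d^{n+1}$ are the vertices of a regular simplex centred at the origin, then $\cK(Y)=\{I_n/n\}$. No direction is accurate. By Lemma~\ref{lem:duality} below, $Y$ still certifies negative curvature whenever $\tr H<0$.
\end{example}

\begin{example}\label{ex:nu}
Suppose that $H$ has eigenvalues $\pm1$ and trace $\gamma n$, where $0<\gamma<1$. The trace in \eqref{eq:nu} equals $ns(\gamma-s)/(1-s^2)$, so
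\[
\nu(H)=\frac n2\left(1-\sqrt{1-\gamma^2}\right).
\]
This is of order $\g² n$, whereas $\|H\|_*/|\lambda_{\min}(H)|=n$.

Suppose instead that the eigenvalues are $-\varepsilon$ and $i^{-a}$, $i\in[n-1]$, with $a>1$ fixed, $\varepsilon$ small, and $n\ge2\varepsilon^{-1/a}$. Taking $s=1/(2\varepsilon)$ gives $\nu(H)\ge\lfloor\varepsilon^{-1/a}\rfloor/3-1$, while $\nu(H)\le\sum_i\min\{1,i^{-a}/\varepsilon\}$. Thus $\nu(H)$ is of order $\varepsilon^{-1/a}$, whereas $\|H\|_*/|\lambda_{\min}(H)|$ is of order $\varepsilon^{-1}$.
\end{example}

\section{Directional accuracy with general $Y$}\label{sec:directional}

\subsection{The curvature determined by a sample set}

\begin{lemma}\label{lem:duality}
A matrix $Z\in S_n(\R)$ is the Hessian of a quadratic vanishing on $Y$ if and only if $Z\in\cS(Y)^\perp$. Moreover, with $\min\emptyset=+\infty$,
\[
\lambda_Y(H)=\min_{X\in\cK(Y)}\ip{H}{X}.
\]
\end{lemma}
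\begin{proof}
Such a quadratic exists if and only if the system $(d^i)^\top\alpha=-\frac12(d^i)^\top Zd^i$, $i\in[m]$, has a solution $\alpha$. This happens exactly when its right-hand side is orthogonal to the kernel of $D^Y$, that is, when $Z\in\cS(Y)^\perp$. Therefore
\[
\lambda_Y(H)=\sup_{Z\in\cS(Y)^\perp}\ \min_{X\succeq0,\ \tr X=1}\ip{H+Z}{X}.
\]
The inner set is compact and convex, so the minimax theorem lets us exchange the two operations. The supremum over $Z$ is $\ip{H}{X}$ if $X\in\cS(Y)$, and $+\infty$ otherwise.
\end{proof}

\begin{theorem}\label{thm:accuracy}
Let $f\in\mathcal{C}^{2+}$ and $X\in S_n(\R)$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $X=\sum_iw_id^i(d^i)^\top$ with $D^Yw=0$, and put $\sigma=2\sum_iw_i(f(x^0+d^i)-f(x^0))$. Then
\[
\left|\sigma-\ip{\nabla^2f(x^0)}{X}\right|\le\frac{L_{\nabla^2f}}{3}\sum_{i=1}^m|w_i|\,\|d^i\|^3,
\]
and $\sigma=\ip{\nabla^2\widehat f}{X}$ for every quadratic $\widehat f$ that interpolates $f$ on $Y$.
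\item If $X\notin\cS(Y)$, then $\ip{\nabla^2\widetilde f(x^0)}{X}$ takes every real value as $\widetilde f$ ranges over the functions that agree with $f$ on $Y$ and have the same Hessian Lipschitz constant.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), expand $f$ and $\widehat f$ about $x^0$. The linear terms cancel because $D^Yw=0$. The remainder at $x^0+d^i$ is zero for $\widehat f$, and at most $L_{\nabla^2f}\|d^i\|^3/6$ for $f$. For (ii), choose $Z\in\cS(Y)^\perp$ with $\ip{Z}{X}\ne0$, and add to $f$ multiples of the quadratic given by Lemma~\ref{lem:duality}.
\end{proof}

\begin{remark}
Dilating $Y$ by a factor $\Delta$ divides $w$ by $\Delta^2$, so the bound in (i) is $\mathcal{O}(\Delta)$. The accurate directions are therefore exactly those admitting a fully quadratic curvature bound in terms of $L_{\nabla^2f}$. For centred sets, (i) reduces to the bound $L_{\nabla^2f}\|d^i\|/3$ obtained in \cite[Sec.~4]{CHR}. If $\lambda_Y(\nabla^2f(x^0))<0$, then (i) proves from the data that $x^0$ is not a local minimizer, once $\Delta$ is small enough.
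\end{remark}

\subsection{Sharp bounds on the accurate directions}

The next lemma is a second-moment estimate. It is used here and again in Section~\ref{sec:section}.

\begin{lemma}\label{lem:moment}
Let $\mathcal{V}\subseteq S_n(\R)$ be a subspace of dimension at most $p$, let $\Gamma\in\R^{n\times\rho}$ be Gaussian, and let $a,b\ge0$. Then
\[
\E\sup\left\{\ip{\Gamma\Gamma^\top}{X}:X\in\mathcal{V},\ \tr X\le a,\ \|X\|_F\le b\right\}\le\rho a+b\sqrt{2p\rho}.
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\mathcal{V}$. For $X\in\mathcal{V}$,
\[
\ip{\Gamma\Gamma^\top}{X}=\rho\tr X+\ip{\Pi(\Gamma\Gamma^\top-\rho I_n)}{X}.
\]
If $E$ is symmetric and $\|E\|_F=1$, then $\ip{\Gamma\Gamma^\top-\rho I_n}{E}$ has mean zero and variance $2\rho$. Summing over an orthonormal basis of $\mathcal{V}$ gives $\E\|\Pi(\Gamma\Gamma^\top-\rho I_n)\|_F^2\le2p\rho$. The Cauchy--Schwarz inequality finishes the proof.
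\end{proof}

\begin{theorem}\label{thm:width}
Let $Y$ have size $m$ and $\cK(Y)\ne\emptyset$, and let $v$ be uniform on the unit sphere. Then
\[
\E\max_{X\in\cK(Y)}v^\top Xv\le\frac{1+\sqrt{2m}}{n}.
\]
\end{theorem}
\begin{proof}
Write $v=g/\|g\|$ with $g$ standard Gaussian. Then $\|g\|^2$ is independent of $v$ and has mean $n$. Apply Lemma~\ref{lem:moment} with $\rho=a=b=1$.
\end{proof}

In particular, for a set of size $\ell(\ell+3)/2$, the largest squared cosine between $v$ and an accurate direction has mean at most $(\ell+5/2)/n$. The subspace set of the same size achieves $\ell/n$.

\begin{corollary}\label{cor:sharp}
Fix $\varepsilon>0$ and $\eta\in(0,1)$, and put $m_n=n^2/(2(1+\varepsilon)^2)$. The following hold as $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $H$ has eigenvalues $1,\dots,1,-\varepsilon$, then $\Prob(\lambda_{Y_Q}(H)>0)\to1$, uniformly over all $Y$ of size at most $(1-\eta)m_n$.
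\item There is a subspace set $Y$ of size at most $(1+\eta)m_n$ such that $\Prob(\lambda_{Y_Q}(H)<0)\to1$, uniformly over all $H$ with $\lambda_{\min}(H)<0$ and $\lambda_{\min}(H)\le-\varepsilon\lambda_{\max}(H)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i) we may assume $\cK(Y)\neq\emptyset$. We have $Q^\top HQ=I_n-(1+\varepsilon)vv^\top$ with $v$ uniform. By Lemma~\ref{lem:duality}, $\lambda_{Y_Q}(H)\le0$ requires
\[
\varphi(v):=\max_{X\in\cK(Y)}\|X^{1/2}v\|\ge(1+\varepsilon)^{-1/2}.
\]
The function $\varphi$ is $1$-Lipschitz, and Theorem~\ref{thm:width} gives $\E\varphi\le(1-\eta)^{1/4}(1+\varepsilon)^{-1/2}+o(1)$. Now use (T6).

In (ii), take a subspace set of dimension $\ell=\min\{n,\lceil(1+\eta/3)n/(1+\varepsilon)\rceil\}$, which has the required size for large $n$. If $v$ is a unit eigenvector for $\lambda_{\min}(H)$, then
\[
H\preceq\varepsilon^{-1}|\lambda_{\min}(H)|\left(I_n-(1+\varepsilon)vv^\top\right).
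\]
The projection $d$ of $v$ onto the rotated subspace satisfies $\|d\|^2=\ell/n+o(1)$ in probability. Whenever $\|d\|^2>1/(1+\varepsilon)$, the accurate direction $d/\|d\|$ has negative curvature.
\end{proof}

\section{An inequality for sections of the positive semidefinite cone}\label{sec:section}

The preceding argument works because a single random vector describes the rotated Hessian. For a general spectrum we need a stronger estimate.

\begin{assumption}\label{ass:section}
The subspace $\cS\subseteq S_n(\R)$ has dimension $p\ge1$, and $\cK:=\{X\in\cS:X\succeq0,\ \tr X=1\}$ is nonempty. The matrix $G\in\R^{r\times n}$ is Gaussian, $B\in S_r(\R)$ is fixed, and $M:=G^\top BG-(\tr B)I_n$.
\end{assumption}

Assumption~\ref{ass:section} is in force throughout this section. Our goal is the bound
\[
\E\max_{X\in\cK}|\ip{M}{X}|\le C\left(p^{1/4}\|B\|_F+p^{1/2}\|B\|\right).
\]
The argument of Lemma~\ref{lem:moment} alone would give $\sqrt{2p}\,\|B\|_F$.

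Let $k=2^J$ be the smallest power of two with $k^2\ge2p$, and put
\[
\beta:=\sqrt k\,\|B\|_F+k\|B\|.
\]
We list the eigenvalues of a positive semidefinite matrix in decreasing order. Beyond index $n$, both the eigenvalues and the eigenvectors are taken to be zero.

We will split each $X\in\cK$ into groups of $1,2,4,\dots$ eigenvalues. The difficulty is that the groups do not belong to $\cS$, and that in Lemma~\ref{lem:moment} the large eigenvalues of $X$ hide the small ones. We remove the large eigenvalues by compressing $X$ to the orthogonal complement of a subspace drawn from a small family. Compression is linear and preserves positivity, so Lemma~\ref{lem:moment} can be applied again afterwards.

\subsection{Decomposition of the certificates}

For a subspace $U\subseteq\R^n$, let $P_U$ be the orthogonal projection onto $U^\perp$, and write $X_U:=P_UXP_U$. Define
\[
\cX(U,\rho):=\left\{X_U:\ X\in\cS,\ X\succeq0,\ \tr X\le k,\ \|X_U\|_F\le\sqrt\rho\right\}.
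\]
This set lies in a space of dimension at most $p$, and its elements have trace at most $k$. Hence Lemma~\ref{lem:moment} gives, for Gaussian $\Gamma\in\R^{n\times\rho}$,
\begin{equation}\label{eq:compressed}
\E\sup_{X'\in\cX(U,\rho)}\ip{\Gamma\Gamma^\top}{X'}\le2k\rho.
\end{equation}

\begin{lemma}\label{lem:families}
There are finite families $\cU_0,\cU_1,\dots$ of subspaces of $\R^n$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every $U\in\cU_j$ has dimension less than $2^j$, and $\ln|\cU_j|\le Ck2^j$.
\item Let $X\in\cK$ have eigenvalues $\xi_1\ge\xi_2\ge\cdots$, and put
\[
\delta_j:=\min_{U\in\cU_j}\|X_U\|_F,\qquad\tau_j:=\Big(\sum_{i>2^j}\xi_i^2\Big)^{1/2}.
\]
If $\mu\ge\max\{1/k,\,2^{-j/2}\delta_j\}$, then $\delta_{j+1}\le\frac14\,2^{j/2}\mu+\tau_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cU_0$ contain only the zero subspace. Given $\cU_j$, put $\rho=2^j$ and fix $U\in\cU_j$. For each $X'\in\cX(U,\rho)$, choose a spectral decomposition $X'=\sum_i\xi_i'u_iu_i^\top$ and set
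\[
T(X'):=[\xi_1'u_1\ \cdots\ \xi_\rho'u_\rho]\in\R^{n\times\rho}.
\]
We have $\sum_{i\le\rho}\xi_i'\le\sqrt\rho\,\|X'\|_F\le\rho$. For $\Gamma=[g_1\cdots g_\rho]$, positivity gives $\xi_i'(g_i^\top u_i)^2\le g_i^\top X'g_i$. Thus
\[
\ip{\Gamma}{T(X')}\le\Big(\sum_{i\le\rho}\xi_i'\Big)^{1/2}\Big(\sum_{i\le\rho}\xi_i'(g_i^\top u_i)^2\Big)^{1/2}\le\sqrt\rho\,\ip{\Gamma\Gamma^\top}{X'}^{1/2}.
\]
By \eqref{eq:compressed}, the supremum of the left side has mean at most $\rho\sqrt{2k}$. By (T2), the matrices $T(X')$ are covered by at most $e^{Ck\rho}$ Frobenius balls of radius $\sqrt\rho/4$.

Let $\cU_{j+1}$ consist of the subspaces $U+\col(T_0)$, where $U\in\cU_j$ and $T_0$ is the centre of one of the balls associated with $U$. This step adds at most $2^j$ to the dimension and at most $Ck2^j$ to the logarithm of the cardinality. Summing over the steps proves (i).

For (ii), let $U$ attain $\delta_j$. The condition on $\mu$ ensures that $X':=X_U/\mu$ lies in $\cX(U,\rho)$. Choose a centre $T_0$ within distance $\sqrt\rho/4$ of $T(X')$, and let $U'=U+\col(T_0)$. Then $X_{U'}=\mu P_{U'}X'P_{U'}$ and $P_{U'}T_0=0$. Also
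\[
X'=T(X')[u_1\cdots u_\rho]^\top+\sum_{i>\rho}\xi_i'u_iu_i^\top,
\]
and $\mu\xi_i'\le\xi_i$ by eigenvalue interlacing. Therefore
\[
\|X_{U'}\|_F\le\mu\|P_{U'}(T(X')-T_0)\|_F+\tau_j\le\tfrac14\sqrt\rho\,\mu+\tau_j.\qedhere
\]
\end{proof}

For $0\le j<J$ and $U\in\cU_j$, define
\[
\cF_j(U):=\left\{F\in\R^{n\times2^j}:\ \|F\|\le1,\ (FF^\top)_U\preceq X'\text{ for some }X'\in\cX(U,2^j)\right\},
\]
and let $\cF_j$ be the union of these sets over $U\in\cU_j$.

\begin{lemma}\label{lem:decomposition}
Every $X\in\cK$ can be written as
\[
X=\sum_{j=0}^{J-1}\mu_jF_jF_j^\top+X^{\mathrm{tail}},
\]
where $F_j\in\cF_j$, $\mu_j>0$, $\sum_j2^j\mu_j\le22$, $\|X^{\mathrm{tail}}\|\le1/k$, and $\|X^{\mathrm{tail}}\|_F^2\le1/k$.
\end{lemma}
\begin{proof}
Write $X=\sum_i\xi_iu_iu_i^\top$, and let $X^{\mathrm{tail}}$ be the sum over $i\ge k$. Its two bounds follow from $\xi_k\le1/k$ and $\sum_i\xi_i=1$. With the notation of Lemma~\ref{lem:families}, set
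\[
\mu_j:=\max\{\xi_{2^j},\ 1/k,\ 2^{-j/2}\delta_j\}.
\]
Let $F_j$ have the columns $\sqrt{\xi_i/\mu_j}\,u_i$ for $2^j\le i<2^{j+1}$. Then $\|F_j\|\le1$ and $F_jF_j^\top\preceq X/\mu_j$. If $U$ attains $\delta_j$, then $X_U/\mu_j\in\cX(U,2^j)$, so $F_j\in\cF_j$.

It remains to sum $a_j:=2^j\mu_j$. We have $a_0\le1$, and Lemma~\ref{lem:families}(ii) gives
\begin{equation}\label{eq:recursion}
a_{j+1}\le2^{j+1}\xi_{2^{j+1}}+\frac{2^{j+1}}{k}+\frac{\sqrt2}{4}a_j+\sqrt2\,2^{j/2}\tau_j.
\end{equation}
Monotonicity of the eigenvalues yields $\sum_{j\ge0}2^j\xi_{2^j}\le2$ and $\tau_j\le\sum_{l\ge j}2^{l/2}\xi_{2^l}$. Hence
\[
\sum_{j\ge0}2^{j/2}\tau_j\le(2+\sqrt2)\sum_{l\ge0}2^l\xi_{2^l}\le7.
\]
Summing \eqref{eq:recursion} over $0\le j\le J-2$, we obtain $(1-\sqrt2/4)\sum_{j<J}a_j\le1+2+1+7\sqrt2$. This gives the bound $22$.
\end{proof}

\subsection{Bounds for a single group}

\begin{lemma}\label{lem:frames}
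Let $0\le j<J$ and $\rho=2^j$, and let $\Gamma\in\R^{n\times\rho}$ be Gaussian. Then
\[
\E\sup_{F\in\cF_j}\|\Gamma^\top F\|_F\le C\sqrt{k\rho}.
\]
\end{lemma}
\begin{proof}
For $U\in\cU_j$, the function $\varphi_U(\Gamma):=\sup_{F\in\cF_j(U)}\|\Gamma^\top F\|_F$ is $1$-Lipschitz, because $\|F\|\le1$. Splitting $F=(I_n-P_U)F+P_UF$ gives
\[
\varphi_U(\Gamma)\le\|\Gamma^\top(I_n-P_U)\|_F+\sup_{X'\in\cX(U,\rho)}\ip{\Gamma\Gamma^\top}{X'}^{1/2}.
\]
Since $\dim U<\rho$, \eqref{eq:compressed} shows that $\E\varphi_U\le\rho+\sqrt{2k\rho}$. Now apply (T3), using $\ln|\cU_j|\le Ck\rho$ and $\rho\le k$.
\end{proof}

The next lemma transfers this estimate from $\rho$ Gaussian vectors to the whole matrix $G$. It combines Gaussian comparison with decoupling, a standard device for suprema of quadratic forms \cite{KMR}.

\begin{lemma}\label{lem:chaos}
For $0\le j<J$, the variable $D_j:=\sup_{F\in\cF_j}|\ip{M}{FF^\top}|$ satisfies
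\[
\E D_j\le C2^j\beta\qquad\text{and}\qquad\operatorname{Var}D_j\le C2^j\beta^2.
\]
\end{lemma}
\begin{proof}
Put $\rho=2^j$. Let $\Gamma\in\R^{n\times\rho}$, $\Gamma'\in\R^{r\times\rho}$, $\Gamma''\in\R^{\rho\times\rho}$, and $G'\in\R^{r\times n}$ be Gaussian, independent of each other and of $G$.

\emph{Step 1.} Let $\mathcal{Z}\subseteq\R^{r\times\rho}$ be a fixed set whose elements satisfy $\|Z\|_F\le z$. We claim that
\begin{equation}\label{eq:product}
\E\sup_{Z\in\mathcal{Z},\,F\in\cF_j}\ip{G}{ZF^\top}\le Cz\sqrt{k\rho}+\sqrt3\,\E\sup_{Z\in\mathcal{Z}}\ip{\Gamma'}{Z}.
\end{equation}
Take polar decompositions $Z=OR$, with $\|O\|\le1$ and $R=(Z^\top Z)^{1/2}$. For two pairs $(Z_1,F_1)$ and $(Z_2,F_2)$,
\[
Z_1F_1^\top-Z_2F_2^\top=O_1(R_1F_1^\top-R_2F_2^\top)+\left[O_1(R_2-R_1)+Z_1-Z_2\right]F_2^\top.
\]
Consequently,
\[
\|Z_1F_1^\top-Z_2F_2^\top\|_F^2\le3\left(\|F_1R_1-F_2R_2\|_F^2+\|R_1-R_2\|_F^2+\|Z_1-Z_2\|_F^2\right).
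\]
By (T1), the left side of \eqref{eq:product} is at most
\[
\sqrt3\,\E\sup_{Z,F}\left(\ip{\Gamma}{FR}+\ip{\Gamma''}{R}+\ip{\Gamma'}{Z}\right).
\]
Here $\ip{\Gamma}{FR}\le z\|\Gamma^\top F\|_F$ and $\ip{\Gamma''}{R}\le z\|\Gamma''\|_F$. Lemma~\ref{lem:frames} and $\E\|\Gamma''\|_F\le\rho\le\sqrt{k\rho}$ prove \eqref{eq:product}.

\emph{Step 2.} Let $N(G):=\sup_{F\in\cF_j}\|BGF\|_F$. Applying \eqref{eq:product} with $\mathcal{Z}=\{BV:\|V\|_F\le1\}$ gives
\[
\E N\le C\sqrt{k\rho}\,\|B\|+\sqrt{3\rho}\,\|B\|_F.
\]
Since $N$ is $\|B\|$-Lipschitz, (T3) then yields
\begin{equation}\label{eq:N}
\E N^2\le C\rho\beta^2/k.
\end{equation}

\emph{Step 3.} By Jensen's inequality,
\[
\E D_j\le\E\sup_F\left|\ip{G^\top BG-G'^\top BG'}{FF^\top}\right|=2\,\E\sup_F\left|\ip{G}{(BG'F)F^\top}\right|.
\]
The equality holds because $(G+G')/\sqrt2$ and $(G-G')/\sqrt2$ are again independent Gaussian matrices. Condition on $G'$ and apply \eqref{eq:product} with $\mathcal{Z}=\{\pm BG'F:F\in\cF_j\}$ and $z=N(G')$. This gives
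\[
\E D_j\le C\sqrt{k\rho}\,\E N+2\sqrt3\,\E\sup_F\left|\ip{G'^\top B\Gamma'}{F}\right|.
\]
Given $\Gamma'$, the matrix $G'^\top B\Gamma'$ is distributed as $\Gamma R_0$, where $R_0=(\Gamma'^\top B^2\Gamma')^{1/2}$. Moreover, $|\ip{\Gamma R_0}{F}|\le\|B\Gamma'\|_F\|\Gamma^\top F\|_F$. By Lemma~\ref{lem:frames}, the last expectation is at most $\sqrt\rho\,\|B\|_F\cdot C\sqrt{k\rho}$. Together with \eqref{eq:N}, this proves $\E D_j\le C\rho\beta$.

Finally, the gradient of $\ip{M}{FF^\top}$ with respect to $G$ is $2BGFF^\top$. Hence $\|\nabla D_j\|_F\le2N(G)$ almost everywhere, and the variance bound follows from (T3) and \eqref{eq:N}.
\end{proof}

\subsection{The inequality for Gaussian matrices and for rotations}

\begin{theorem}\label{thm:section}
Under Assumption~\ref{ass:section},
\[
\E\max_{X\in\cK}\left|\ip{G^\top BG}{X}-\tr B\right|\le C\left(p^{1/4}\|B\|_F+p^{1/2}\|B\|\right).
\]
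\end{theorem}
\begin{proof}
The convex hull of $\cK\cup(-\cK)$ is the unit ball of a norm on the span of $\cK$. By the usual volume argument, $\cK$ has a $\frac12$-net $\mathcal{N}\subseteq\cK$ in this norm with $|\mathcal{N}|\le5^p$. Linearity gives
\[
\max_{X\in\cK}|\ip{M}{X}|\le\max_{X\in\mathcal{N}}|\ip{M}{X}|+\frac12\max_{X\in\cK}|\ip{M}{X}|.
\]
Applying Lemma~\ref{lem:decomposition} to the elements of $\mathcal{N}$, we obtain
\[
\max_{X\in\cK}|\ip{M}{X}|\le44\max_{j<J}2^{-j}D_j+2\max_{X\in\mathcal{N}}|\ip{M}{X^{\mathrm{tail}}}|.
\]
By Lemma~\ref{lem:chaos},
\[
\E\max_{j<J}2^{-j}D_j\le\max_{j<J}2^{-j}\E D_j+\Big(\sum_{j<J}4^{-j}\operatorname{Var}D_j\Big)^{1/2}\le C\beta.
\]
Each $\ip{M}{X^{\mathrm{tail}}}$ has the form required in (T4). Its coefficients are the products of an eigenvalue of $B$ with an eigenvalue of $X^{\mathrm{tail}}$, so we may take $\alpha=\|B\|_F/\sqrt k$ and $\alpha'=\|B\|/k$. Since $\ln(2|\mathcal{N}|)\le Ck^2$, the second maximum also has mean at most $C\beta$. To finish, note that $k\le2\sqrt{2p}$.
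\end{proof}

\begin{remark}
Taking $B=r^{-1/2}I_r$ and letting $r\to\infty$ shows that $\cK$ has Gaussian width at most $Cp^{1/4}$. This order is attained by $\cS=S_n(\R)$, for which Theorem~\ref{thm:section} is the familiar spectral norm estimate for $M$. The scale $\sqrt{2p}$ is also that of the Barvinok--Pataki rank bound for semidefinite programs with $p$ constraints \cite{Barvinok,Pataki}.
\end{remark}

We pass to rotations by the classical device of averaging over the positive factor in a polar decomposition.

\begin{corollary}\label{cor:haar}
Under Assumption~\ref{ass:section} with $r=n$,
\[
\E\max_{X\in\cK}\left|n\ip{Q^\top BQ}{X}-\tr B\right|\le C\left(p^{1/4}\|B\|_F+p^{1/2}\|B\|\right).
\]
\end{corollary}
\begin{proof}
Write $G=RO$, where $R=(GG^\top)^{1/2}$ and $O$ is a uniformly distributed orthogonal matrix independent of $R$. Since $B$ commutes with a reflection, $O^\top BO$ is distributed as $Q^\top BQ$.

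The self-adjoint map $A\mapsto\E[RAR]$ on $S_n(\R)$ commutes with orthogonal conjugation and sends $I_n$ to $nI_n$. The traceless symmetric matrices form an irreducible representation, so the map acts on them as a scalar $a$. Thus
\[
\E[M\mid O]=a\left(O^\top BO-\frac{\tr B}{n}I_n\right).
\]
By Jensen's inequality and Theorem~\ref{thm:section}, it suffices to show that $a\ge n/4$. Computing the trace of the map gives
\[
n+a\left(\frac{n(n+1)}2-1\right)=\frac{\E(\tr R)^2+\E\tr R^2}{2}.
\]
Since $\E\tr R^2=n^2\ge2n$, we get $a\ge(\E\tr R)^2/(n(n+1))$. H\"older's inequality and $\E\tr R^4=n^2(2n+1)$ give
\[
(\E\tr R)^2\ge\frac{(\E\tr R^2)^3}{\E\tr R^4}=\frac{n^4}{2n+1}.
\]
Hence $a\ge n^3/((n+1)(2n+1))\ge n/4$ for $n\ge2$.
\end{proof}

\section{Optimal sample sets for certifying negative curvature}\label{sec:optimal}

We now prove the matching bounds. Multiplying $H$ by a positive number changes neither $\nu(H)$ nor the sign of $\lambda_Y(H)$. So when $\nu(H)>0$, we may assume that the maximum in \eqref{eq:nu} is attained at $s=1$. The eigenvalues $h_i$ of $H$ then exceed $-1$. The derivative with respect to $s$ vanishes at $s=1$, so the numbers $t_i:=h_i/(1+h_i)<1$ satisfy
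\begin{equation}\label{eq:normalized}
\sum_{i=1}^nt_i=\sum_{i=1}^nt_i^2=\nu(H).
\end{equation}

\subsection{Lower bound for all sample sets}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. If $H\in S_n(\R)$ has a negative eigenvalue and $Y$ is any sample set of size $m\le c\,\nu(H)^2$, then
\[
\Prob\left(\lambda_{Y_Q}(H)>0\right)\ge1-Ce^{-c\nu(H)}.
\]
\end{theorem}
\begin{proof}
Write $\nu=\nu(H)>0$ and normalize $H$ as above. We may assume that $\cK:=\cK(Y)$ is nonempty. Put $B=H(I_n+H/2)^{-1}$. Its eigenvalues $b_i=h_i/(1+h_i/2)$ lie in $(-2,2)$ and satisfy
\[
b_i-t_i=\frac{b_i^2}{2}\cdot\frac{1+h_i/2}{1+h_i}\ge\frac{b_i^2}{4}.
\]
Thus $\|B\|\le2$ and $\tr B\ge\nu+\|B\|_F^2/4$.

Let $C_0$ be the constant of Corollary~\ref{cor:haar}. By Markov's inequality, with probability at least $1/2$ every $X\in\cK$ satisfies
\begin{align}
n\ip{Q^\top BQ}{X}&\ge\nu+\tfrac14\|B\|_F^2-2C_0m^{1/4}\|B\|_F-4C_0m^{1/2}\notag\\
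&\ge\nu-(4C_0^2+4C_0)m^{1/2}\ \ge\ \nu/2,\label{eq:margin}
\end{align}
provided that $c$ is small enough.

To improve the probability, define
\[
\varphi(Q):=\inf\left\{\|QX^{1/2}-Z\|_F:\ X\in\cK,\ Z\in\R^{n\times n},\ \tr(Z^\top HZ)\le0\right\}.
\]
This function is $1$-Lipschitz, since $\|X^{1/2}\|\le1$. For every vector $y$,
\[
y^\top By=\min_{z\in\R^n}\left\{z^\top Hz+2\|y-z\|^2\right\}.
\]
Applying this identity to the columns of $QX^{1/2}$ gives
\[
\ip{Q^\top BQ}{X}\le\tr(Z^\top HZ)+2\|QX^{1/2}-Z\|_F^2.
\]
So \eqref{eq:margin} implies $\varphi(Q)^2\ge\nu/(4n)$, and $\varphi$ has a median of at least $\sqrt{\nu/(4n)}$. If $\lambda_{Y_Q}(H)\le0$, then $\varphi(Q)=0$ by Lemma~\ref{lem:duality}. By (T6), this event has probability at most $Ce^{-c\nu}$.
\end{proof}

\subsection{Upper bound for subspace sets}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $H\in S_n(\R)$ have a negative eigenvalue, let $\delta\in(0,1/2]$, and let $S\in\R^{n\times\ell}$ have full column rank, where
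\[
\ell\ge\min\left\{n,\ C(1+\nu(H))\ln(1/\delta)\right\}.
\]
With probability at least $1-\delta$, the rotated subspace set $(Y^S)_Q$ has an accurate direction $d$ with $d^\top Hd<0$. In that case it certifies negative curvature of $H$.
\end{theorem}
\begin{proof}
The case $\ell=n$ is immediate. Otherwise, $\col(QS)$ is distributed as the column space of an $n\times\ell$ Gaussian matrix. Put $\nu=\nu(H)$ and $\ell_0=\lceil42000\,\nu\rceil+1$. By splitting the columns into independent groups, it suffices to prove that
\begin{equation}\label{eq:goal}
\Prob(\Gamma^\top H\Gamma\not\succeq0)\ge c\qquad\text{for Gaussian }\Gamma\in\R^{n\times\ell_0}.
\end{equation}
We may take $H$ diagonal.

\emph{Step 1: removing the large positive eigenvalues.} If $\nu=0$, let $I=[n]$. If $\nu>0$, normalize $H$ as in \eqref{eq:normalized} and let $I=\{i:t_i\le1/200\}$. At most $40000\,\nu$ indices are left out, and all negative eigenvalues are kept.

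Restrict the form $\Gamma^\top H\Gamma$ to the common kernel of the rows of $\Gamma$ with indices outside $I$. Almost surely this kernel has dimension $b=\ell_0-(n-|I|)\ge2000\,\nu+1$. In an orthonormal basis determined by those rows, the restricted form is
\[
W=\sum_{i\in I}h_ig_ig_i^\top,
\]
where the $g_i\in\R^b$ are independent standard Gaussian vectors.

Put $\sigma_j=\sum_{i\in I}h_i^j$. If $\nu=0$, differentiating the trace in \eqref{eq:nu} at $s=0$ shows that $\sigma_1\le0$. If $\nu>0$, put $v=\sum_{i\in I}t_i^2\le\nu$. The omitted indices satisfy $t_i\ge t_i^2$, so \eqref{eq:normalized} gives $\sum_{i\in I}t_i\le v$. For $i\in I$ we have $h_i=t_i+t_i^2/(1-t_i)\le t_i+2t_i^2$. Hence
\begin{equation}\label{eq:sigma}
\sigma_1\le3v\le3\nu.
\end{equation}

In each of the next two steps, we find a polynomial $Z$ of degree at most $6$ in the $g_i$ such that $\E Z<0$, and such that $Z<0$ implies $W\not\succeq0$. Then (T5) proves \eqref{eq:goal}.

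\emph{Step 2: the case $\nu=0$ or $\lambda_{\min}(H)\le-1/2$.} Let $h_{i_0}=\lambda_{\min}(H)$ and $Z=g_{i_0}^\top Wg_{i_0}$. Then
\[
\E Z=b\left(\sigma_1+(b+1)h_{i_0}\right).
\]
This is negative, by $\sigma_1\le0$ when $\nu=0$ and by \eqref{eq:sigma} otherwise.

\emph{Step 3: the remaining case.} For $i\in I$ we now have $|t_i|\le2|h_i|$, $|h_i|\le2|t_i|$, and $h_i\le1/100$. With \eqref{eq:sigma}, this gives
\[
\sigma_1\le12\sigma_2,\qquad0<\sigma_2\le4\nu,\qquad\sigma_3\le\sigma_2/100.
\]
The matrix $W_0=W-\sigma_1I_b$ is a sum of independent centred matrices. The moments of the chi-squared distribution give
\[
\E\tr W_0=0,\qquad\E\tr W_0^2=b(b+1)\sigma_2,\qquad\E\tr W_0^3=b(b^2+3b+4)\sigma_3.
\]
Let $Z=\tr\big[W\big(I_b-\tfrac{20}{b+1}W_0\big)^2\big]$. Since $400\sigma_2\le b+1$ and $b^2+3b+4\le2(b+1)^2$,
\[
\frac{\E Z}{b}=\sigma_1\left(1+\frac{400\sigma_2}{b+1}\right)-40\sigma_2+400\,\frac{b^2+3b+4}{(b+1)^2}\,\sigma_3\le24\sigma_2-40\sigma_2+8\sigma_2<0.\qedhere
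\]
\end{proof}

\subsection{Comparison of sample sets}

The first consequence is the exact order of the sample size for every spectrum. It allows arbitrary random sample sets, not only rotated ones.

\begin{corollary}\label{cor:order}
Let $H\in S_n(\R)$ have a negative eigenvalue. Let $m^*(H)$ be the least $m$ for which there is a random sample set $Y$ of size at most $m$ with $\Prob(\lambda_Y(H')<0)\ge1/2$ for every $H'\in S_n(\R)$ having the same eigenvalues as $H$. Then
\[
c\,(1+\nu(H))^2\le m^*(H)\le C\,(1+\nu(H))^2.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $\delta=1/2$. For the lower bound, take $Q$ independent of $Y$ and put $H'=Q^\top HQ$. Then $\lambda_Y(H')=\lambda_{Y_Q}(H)$, so $\Prob(\lambda_{Y_Q}(H)<0)\ge1/2$. Conditioning on $Y$ and applying Theorem~\ref{thm:lower}, we see that either $m>c\,\nu(H)^2$ or $\nu(H)$ is bounded by an absolute constant. Since $m\ge1$, the bound holds in both cases.
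\end{proof}

The second consequence is that one subspace set, chosen without knowing the spectrum, competes with all sample sets of a given size at all levels of curvature.

\begin{corollary}\label{cor:universal}
For all $n\ge2$ and $m\ge1$, there is a subspace set $Y^S$ of size at most $Cm$ with the following property. For every $Y$ of size at most $m$, every $H\in S_n(\R)$, and every $t\in\R$,
\[
\Prob\left(\lambda_{Y_Q}(H)<t\right)\ge0.01\quad\Longrightarrow\quad\Prob\left(\lambda_{(Y^S)_Q}(H)<t\right)\ge0.99.
\]
\end{corollary}
\begin{proof}
Since $\lambda_Y(H-tI_n)=\lambda_Y(H)-t$, we may assume $t=0$. The hypothesis then forces $\lambda_{\min}(H)<0$, and Theorem~\ref{thm:lower} gives $1+\nu(H)\le C\sqrt m$. Apply Theorem~\ref{thm:upper} with $\delta=0.01$ and $\ell=\min\{n,\lceil C'\sqrt m\rceil\}$, where $C'$ is a large enough absolute constant.
\end{proof}

Centred sets with independent directions are far from optimal for this task.

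\begin{theorem}\label{thm:centred}
Let $Y=\{x^0,x^0\pm d^i:i\in[p]\}$ with $d^1,\dots,d^p$ linearly independent, and let $H$ have a negative eigenvalue. Then
\[
\Prob\left(\lambda_{Y_Q}(H)\le0\right)\le p\,e^{-\nu(H)/2}.
\]
\end{theorem}
\begin{proof}
By Example~\ref{ex:centred} and Lemma~\ref{lem:duality}, the event requires $(Qd^i)^\top HQd^i\le0$ for some $i$. Let $g$ be standard Gaussian and let $s$ attain the maximum in \eqref{eq:nu}. Each of these $p$ events has probability
\[
\Prob(g^\top Hg\le0)\le\E e^{-sg^\top Hg/2}=\det(I_n+sH)^{-1/2}\le e^{-\nu(H)/2},
\]
where the last step uses $\ln(1+x)\ge x/(1+x)$ for $x>-1$.
\end{proof}

\begin{remark}
With $2n+1$ points, such a centred set succeeds with probability $1/2$ only if $\nu(H)\le2\ln(2n)$. For large $n$, a subspace set with the same budget succeeds with probability $0.99$ whenever $\nu(H)\le c\sqrt n$, and no set succeeds with probability $1/2$ once $\nu(H)\ge C\sqrt n$. This comparison concerns curvature only. A centred set with $p=n$ also gives an accurate full gradient, which a proper subspace cannot.
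\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a nonadaptive sample set in random orientation, certifying negative curvature of a Hessian $H$ takes on the order of $(1+\nu(H))^2$ points, and a fully determined subspace model attains this order. The directional accuracy found in \cite{CHR} therefore has a definite limit. However the points are arranged, and however the remaining freedom in the model is resolved, a subspace set with a constant multiple of the points certifies as much curvature, in the sense of Corollary~\ref{cor:universal}.

Two questions remain open. First, our general bounds differ by an absolute constant that we have not tried to make small, and we identify the leading constant only in Corollary~\ref{cor:sharp}. We conjecture that $m^*(H)=(\frac12+o(1))\,\nu(H)^2$ as $\nu(H)\to\infty$. Second, adaptive queries and tests that allow false alarms can be cheaper \cite{NSW}. It would be useful to know how the cost decreases when a method may use a small number of sample sets, each chosen from the values on the previous ones.

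\medskip
\noindent\textbf{Typographical correction.} In Example~\ref{ex:nu}, the sentence after the first display should read ``This is of order $\gamma^2n$''.

\end{document}
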